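# The Label Complexity of Disentanglement Scores with Many Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational disentanglement scores estimate a matrix relating factors to codes and then aggregate it into one number. Locatello et al. (2020) found these scores unstable with few labels and called for a study of their sample complexity. We determine how far any estimator can improve on them. We consider worst-case error from $n$ labelled examples, with $d$ independent factors and $d$ independent codes, each uniform on a fixed number of values.

We first prove a dichotomy for scores that average a continuous symmetric function of the columns of the mutual information matrix. Additive scores need a number of labels independent of $d$, and all others need order $\log d$. Then we find the minimax rates of MIG and of SAP with Bayes accuracies. As $d\to\infty$, we obtain the exact constants for SAP when $n\gg\log d$ and for MIG when $\log d\ll n\ll\log^2d$.

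Finally, we consider mutual information matrices whose row and column sums exceed a small constant. With $n=d^\alpha$ labels, $0<\alpha<1$, the minimax error of DCI tends to $(1-\alpha)/2$. That of Modularity tends to $1/2$, the error of a constant guess. Adaptive interventions on the factors change neither limit.

## 1 Introduction

A common model in representation learning generates an observation from independent factors of variation $z_1,\dots,z_d$. An encoder maps the observation to codes $c_1,\dots,c_d$, and one hopes that each code captures one factor. Checking this requires observations whose factors are labelled, and such labels are often scarce.

Locatello et al. (2020, Section 6) separate the observational scores into two stages: the estimation of a factor-code matrix, and its aggregation. They recommend the DCI aggregation, applied to mutual information or to tree-based importances. They also report that the scores are stable with 10,000 labelled examples, considerably less stable with 100, and unequal in their sample efficiency. They ask future work to analyze sample complexity and to look for more efficient scores.

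Their experiments leave open whether the difficulty lies in the estimators or in the scores themselves. A score is a single average over many factors, so it might be estimable long before the matrix is. A lower bound has to exclude every way of pooling weak evidence across factors. We prove such bounds, together with matching upper bounds.

### 1.1 Our Contributions

We fix the number $k$ of values per coordinate and assume exactly factorized codes. Section 3 gives the definitions.

- Among continuous column-wise aggregations of mutual information, exactly the additive ones can be estimated with $o(\log d)$ labels (Theorem 1). With so few labels, no procedure can always tell whether a factor is split across codes or a code mixes factors (Proposition 2).
- For small error $\varepsilon$, MIG needs $\Theta(\varepsilon^{-2}+\varepsilon^{-1}\log d)$ labels, and SAP with Bayes accuracies needs $\Theta(\varepsilon^{-2}\log d)$. We find the leading constants in the regimes stated above (Theorem 3).
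- Suppose that row and column sums of the mutual information matrix are at least a small constant. For fixed $\varepsilon\in(0,1/2)$, DCI then needs $d^{1-2\varepsilon+o(1)}$ labels and Modularity needs $d^{1+o(1)}$, with or without interventions (Theorem 4).
- For $n\le d$ observational examples, the asymptotic lower bounds persist when the codes are a deterministic bijection of the factors (Proposition 5).

### 1.2 Roadmap

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 to 6 state the results and their implications, and Section 7 concludes. The proofs are in the appendices.

## 2 Other Related Work

The scores are due to Chen et al. (2018), Kumar et al. (2018), Eastwood and Williams (2018), and Ridgeway and Mozer (2018). Their failure modes were examined by Sepliarskaia et al. (2019) and Carbonneau et al. (2022). The closest finite-sample analysis is that of Joshi et al. (2026). They show that the empirical mean correlation coefficient (MCC) of $m$ uninformative codes is of order $\sqrt{2\log m/n}$. That result concerns one estimator. For $m=d$ binary codes, we show that the best estimator has worst-case error asymptotic to half of this quantity.

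Fan, Rigollet and Wang (2015) give minimax rates for quadratic and maximal-row functionals of sparse correlation matrices. Exact constants for the maximum of a single signal go back to Lepski (1993). Our functionals average over all rows or columns, so changing one row is not enough for a lower bound.

In the broken sample problem, a hidden matching can be detected well before it can be recovered (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). The products of sums in Lemma 8 follow the test statistics of that literature. Its lower bounds compare a matching with independence, whereas we compare two different dependence structures. Han and Niles-Weed (2024) use related expansions for permutation mixtures.

We also use Lindeberg's replacement method, the Hoeffding decomposition, and priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The size-biased form of those priors follows Wu and Yang (2016).

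## 3 Evaluation Setting

### 3.1 Considered Representations

Fix $k\ge2$ and let $d\ge 2$. Let $\mathcal P_d$ be the set of laws of $(z,c)$ on $[k]^d\times[k]^d$ under which both $z$ and $c$ are uniform. This describes independent discrete factors and an exactly factorized representation, binned at its quantiles. The dependence between $z$ and $c$ is arbitrary.

The evaluator sees $n$ independent labelled examples $(z,c)$. Unlabelled codes cannot help, because their law is the same throughout $\mathcal P_d$. The minimax error of a score $S$ is
$$R_{n,d}(S)=\inf_{\hat S}\sup_{P\in\mathcal P_d}\mathbb E_P|\hat S-S(P)|.$$
Lower bounds for $\mathcal P_d$ also hold for every larger class. Constants may depend on $k$.

We write $e(a,b)=k\mathbf 1\{a=b\}-1$. Densities on finite sets, and their $L^p$ norms, are relative to the uniform law. The *pair density* of factor $j$ and code $i$ is $p_{ij}(a,b)=k^2P(z_j=a,c_i=b)$.

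### 3.2 Considered Metrics

We use the mutual information matrix and the Bayes accuracy matrix,
$$M_{ij}=\frac{I(z_j;c_i)}{\log k},\qquad B_{ij}=\max_{f:[k]\to[k]}P(f(c_i)=z_j).$$
Mutual information is superadditive over independent variables, so every row and column of $M$ sums to at most one.

Let $\operatorname{gap}$ denote the largest entry of a vector minus its second largest. Then
$$\mathrm{MIG}=\frac1d\sum_j\operatorname{gap}(M_{\cdot j}),\qquad \mathrm{SAP}=\frac1d\sum_j\operatorname{gap}(B_{\cdot j}).$$
For $k=2$, the absolute correlation is $2B_{ij}-1$. Thus $\mathrm{MCC}=\max_\sigma d^{-1}\sum_j(2B_{\sigma(j)j}-1)$, where $\sigma$ ranges over permutations.

Put $t_i=\sum_jM_{ij}$, $T=\sum_it_i$ and $m_i=\max_jM_{ij}$. With $H$ denoting entropy,
$$\mathrm{DCI}=\sum_i\frac{t_i}{T}\Big(1-\frac{H(M_{i\cdot}/t_i)}{\log d}\Big),\qquad
\mathrm{Mod}=1-\frac1d\sum_i\frac{\sum_jM_{ij}^2-m_i^2}{(d-1)m_i^2}.$$
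DCI Completeness is the first formula applied to $M^\top$.

## 4 Which Aggregations Can Be Estimated from Few Labels?

Let $\nabla=\{x_1\ge x_2\ge\dots\ge0:\sum_ix_i\le1\}$. This set is compact in the supremum norm. For a continuous $F:\nabla\to\mathbb R$ with $F(0)=0$, define
$$S_F=\frac1d\sum_jF(M_{\cdot j}),$$
where columns are sorted and padded with zeros. Let $\varphi(t)=F(t,0,0,\dots)$. We call $F$ *additive* if $F(x)=\sum_i\varphi(x_i)$ for every $x$ that occurs as a column of $M$ in some $\mathcal P_d$.

**Theorem 1.** *Let $F$ be as above.*

*(a) If $F$ is additive, then for every $\varepsilon>0$ there is an $n$ such that $R_{n,d}(S_F)\le\varepsilon$ for all $d$.*

*(b) Otherwise, for every sufficiently small fixed $\varepsilon>0$, the least $n$ with $R_{n,d}(S_F)\le\varepsilon$ is $\Theta(\log d)$ as $d\to\infty$.*

For example, $\sum_ix_i^2$ is additive, while the maximum and the gap are not.

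The lower bound comes from a statement that involves no score. Given a block $G\in\mathcal P_q$, take $\lfloor d/(2q)\rfloor$ independent copies of $G$ and fill the remaining coordinates with independent uniform variables. Then permute the factors and the codes independently and uniformly, once for all examples. We call this random element of $\mathcal P_d$ the *planted model* of $G$.

**Proposition 2.** *Suppose that $G,G'\in\mathcal P_q$ have the same multiset of $q^2$ pair densities. The laws of $n$ examples from their planted models are within total variation distance $C_q\,d^{-1/2}k^{qn/2}$.*

Both results are proved in Appendix B.

### 4.1 Implications

Consider the blocks in $\mathcal P_2$ with densities
$$1+\tfrac12e(z_1,c_1)+\tfrac12e(z_1,c_2)\qquad\text{and}\qquad 1+\tfrac12e(z_1,c_1)+\tfrac12e(z_2,c_1).$$
In the first, one factor is split across two codes, so the representation is disentangled but not compact. In the second, one code mixes two factors, so it is compact but not disentangled. Their planted models are asymptotically indistinguishable when $n\le\log d/(4\log k)$. The distinction between these two notions, emphasized by Locatello et al. (2020), thus has an unavoidable cost in labels.

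## 5 How Many Labels Do MIG and SAP Need?

Define
$$b_M=\frac{\log d}{n\log k},\qquad b_B=\frac{\sqrt{k-1}}{k}\sqrt{\frac{2\log d}{n}}.$$

**Theorem 3.** *(a) For all $n\ge1$ and $d\ge2$,*
$$R_{n,d}(\mathrm{MIG})\asymp\min\Big\{1,\frac1{\sqrt n}+\frac{\log d}{n}\Big\},\qquad R_{n,d}(\mathrm{SAP})\asymp\min\Big\{1,\sqrt{\frac{\log d}{n}}\Big\}.$$

*(b) Suppose that $d\to\infty$ and $n/\log d\to\infty$. Then:*

- $R_{n,d}(\mathrm{SAP})\sim b_B/2$;
- *if $k=2$, then* $R_{n,d}(\mathrm{MCC})\sim\frac12\sqrt{2\log d/n}$;
- *if $n=o(\log^2d)$, then* $R_{n,d}(\mathrm{MIG})\sim b_M/2$.

The proof, in Appendix C, constructs two indistinguishable random representations. In one, nearly every factor has exactly one informative code, with a gap just below $b_M$ or $b_B$. In the other, no factor has exactly one, and every gap is zero.

### 5.1 Implications

In these regimes, $b_M$ and $b_B$ bound the amount by which a search through $d$ codes can inflate an empirical entry. One might hope to estimate this inflation and subtract it, since it recurs in all $d$ columns. Theorem 3 shows that half of it remains in the worst case. For MIG and SAP, the optimal constant is attained by treating each column separately.

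## 6 Can DCI and Modularity Be Estimated Reliably?

These scores do not change when $M$ is rescaled, so they are trivially hard to estimate when all of $M$ is tiny. To exclude this, let $\mathcal P_d(\eta)$ contain the laws for which every row and column of $M$ sums to at least $\eta$. Write $R^\eta_{n,d}$ for the minimax error on this class.

**Theorem 4.** *There is an $\eta_0=\eta_0(k)>0$ such that the following holds. Fix $\eta\in(0,\eta_0]$ and $\alpha\in(0,1)$, and let $n=\lceil d^\alpha\rceil$. Then*
$$\lim_{d\to\infty}R^\eta_{n,d}(\mathrm{DCI})=\frac{1-\alpha}{2},\qquad \lim_{d\to\infty}R^\eta_{n,d}(\mathrm{Mod})=\frac12.$$
*For $\alpha>1$, both limits are zero. DCI Completeness has the same limits as DCI. All limits are unchanged if the evaluator chooses each $z$ adaptively and receives a fresh draw from $P(c\mid z)$.*

The proof is in Appendix D. An evaluator can estimate the total information carried by entries smaller than about $1/n$. It cannot tell whether that information lies in entries near $1/n$ or near $1/d$. DCI values these two cases at $1-\alpha$ and $0$.

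Our constructions have random codes given the factors, as happens with nuisance variation in images. For observational data, this randomness can be removed.

**Proposition 5.** *For $n\le d$ independent examples, the lower bounds of Theorems 1(b), 3(b) and 4 still hold when the class is restricted to laws with $c=f(z)$ for a bijection $f$ of $[k]^d$.*

The proof is in Appendix E.

### 6.1 Implications

MIG and DCI can be computed from the same matrix, yet their worst-case label requirements differ exponentially. An error of $0.1$ needs $O(\log d)$ labels for MIG and $d^{0.8+o(1)}$ for DCI. A better mutual information estimator cannot close this gap, and neither can interventions on the factors.

## 7 Conclusions

In the model studied here, the aggregation decides whether the label complexity is constant, logarithmic or polynomial in the number of factors. This suggests treating the choice of aggregation as a statistical decision as well as a definition of disentanglement. Two directions remain open: the joint dependence on $d$ and $k$, which matters for fine-grained factors, and the analysis of importances obtained from boosted trees.

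## Appendix A. Preliminaries

Let $V_{ij}=\|p_{ij}-1\|_2^2/(2\log k)$. Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and Taylor expansion give
$$M_{ij}\asymp V_{ij},\qquad M_{ij}=V_{ij}\big(1+O(V_{ij}^{1/2})\big).\tag{1}$$
In particular, $V$ has bounded row and column sums. Relation (1) holds for any density on $[k]^2$ if $M$ denotes its divergence from the uniform law divided by $\log k$. We define $\hat M$ in this way from the empirical pair laws. The quantities $\hat V$ and $\hat B$ are the empirical versions of $V$ and $B$.

**Gaussian models.** For a $d\times d$ matrix with operator norm $\|A\|\le1/2$, draw $x\sim N(0,I)$ and $y\mid x\sim N(Ax,I-AA^\top)$. Bin each coordinate at the standard normal $k$-quantiles to obtain $z$ and $c$. This defines $P_A\in\mathcal P_d$. If $\|A\|>1/2$, set $P_A=P_0$.

For $\|A\|\le 1/2$ we have $M_{ij}=\mu(A_{ij})$ for a continuous function $\mu$. A binned pair with correlation $\rho$ has density $1+\rho\,\bar x_a\bar x_b+O(\rho^2)$, where $\bar x_a$ is the normal mean within bin $a$. Hence
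$$\mu(\rho)=(\beta+o(1))\rho^2\quad\text{as }\rho\to0,\qquad\beta=\beta(k)>0.\tag{2}$$

**Lemma 6 (two priors).** *Let $s_0<s_1$. Suppose that, with probability at least $1-\epsilon$, one prior yields a law in the class with $S\le s_0$. Suppose the same for a second prior and $S\ge s_1$. If the two laws of the data are within total variation $\epsilon$, the minimax error is at least $(s_1-s_0)(1-3\epsilon)/2$.*

*Proof.* Clip an estimator to $[s_0,s_1]$ and rescale it to $\phi\in[0,1]$. Its errors on the two good events sum to at least $(s_1-s_0)(\mathbb E_0\phi+\mathbb E_1(1-\phi)-2\epsilon)$. Now use $\mathbb E_1\phi-\mathbb E_0\phi\le\epsilon$. ∎

**Lemma 7 (matching moments).** *Let $K\ge1$ and $0<x_0,x_1\le\epsilon<1$. There are probability measures $\pi_s$ on $\{x_s,1,\dots,K+1\}$, $s=0,1$, with equal moments through order $K$ and $\pi_s(x_s)\ge1-C_K\epsilon$.*

*Proof.* Let $L_l$ be the Lagrange basis for the nodes $1,\dots,K+1$, and put $a_l=L_l(x_1)-L_l(x_0)=O_K(\epsilon)$. Every polynomial $f$ of degree at most $K$ satisfies $f(x_1)-f(x_0)=\sum_la_lf(l)$. So $\delta_{x_0}+\sum_la_l^+\delta_l$ and $\delta_{x_1}+\sum_la_l^-\delta_l$ have the same mass and the same first $K$ moments. Normalize both. ∎

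**Lemma 8 (polynomials).** *Let $\Psi$ be a fixed polynomial in the entries of $p-1$ with no constant term. Then $d^{-1}\sum_{ij}\Psi(p_{ij}-1)$ can be estimated with expected error $O_\Psi(n^{-1/2})$, uniformly in $d$ and $P\in\mathcal P_d$.*

*Proof.* It suffices to treat a monomial $\prod_{l=1}^m(p(a_l,b_l)-1)$ with $m\ge1$. From $m$ independent examples, form
$$X=\sum_j\prod_le(z_j^{(l)},a_l),\qquad Y=\sum_i\prod_le(c_i^{(l)},b_l).$$
Since $\mathbb E\,e(z_j,a)e(c_i,b)=p_{ij}(a,b)-1$, the estimator $XY/d$ is unbiased. Each of $X,Y$ is a sum of $d$ independent, bounded, centered variables, so its fourth moment is $O(d^2)$. Cauchy–Schwarz gives $\mathbb E(XY/d)^2=O(1)$. Average over $\lfloor n/m\rfloor$ disjoint groups of examples. ∎

**Lemma 9 (random positions).** *Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent and uniform on a finite set. Let $h$ have $m\le N$ arguments, some of type $X$ and the rest of type $Y$. Suppose it has mean zero in each argument when the others are fixed. Let $Uh$ be its average over all substitutions of distinct variables of the appropriate types. For $1<p\le2$,*
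$$\|Uh\|_p\le C_mN^{-m(1-1/p)}\|h\|_p.$$

*Proof.* Choose $m$ disjoint random sets of $N'=\lfloor N/m\rfloor$ indices. Average $h$ with its $l$-th argument restricted to the $l$-th set. The expectation of this average over the sets is $Uh$, so it suffices to bound it for fixed sets.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centered variables. Apply it conditionally to one argument at a time. The $p$-th moment of the average is then at most $2^m(N')^{m-mp}\|h\|_p^p$. ∎

**Empirical entries.** Let $P_{ij}$ and $\hat P_{ij}$ be the true and empirical pair laws. Then
$$(\hat M_{ij}-M_{ij})\log k=\sum(\hat P_{ij}-P_{ij})\log p_{ij}+\mathrm{KL}(\hat P_{ij}\|P_{ij}),$$
where the sum is over the support of $P_{ij}$. Since $x\log^2x\le(x-1)^2$, the first term has second moment $O(V_{ij}/n)$. Summing over $i$ shows that its largest absolute value in a column has mean $O(n^{-1/2})$.

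For the second term, the method of types gives $\Pr(\mathrm{KL}>t)\le(n+1)^{k^2}e^{-nt}$. A union bound and integration yield
$$\mathbb E|\hat M_{ij}-M_{ij}|\le Cn^{-1/2},\qquad \mathbb E\Big(\max_i|\hat M_{ij}-M_{ij}|-b_M\Big)_+\le Cn^{-1/2}.\tag{3}$$

## Appendix B. Proofs of Proposition 2 and Theorem 1

### B.1 Proof of Proposition 2

Replace the copies of $G$ by copies of $G'$ one at a time. At each step, consider only the changing block and the independent filler coordinates, randomly permuted. There are $N\ge d/2$ such factors and $N$ such codes. The full data are obtained by appending the other blocks and permuting again, which cannot increase total variation.

Regard the $n$ values of one coordinate as one variable in $[k]^n$. If $g$ is the density of $G$, the reduced data have density $Uh$ with $h=g^{\otimes n}$.

Write the Hoeffding decomposition $h=\sum_{I,J\subseteq[q]}h_{I,J}$, where $I$ indexes codes and $J$ indexes factors. The term $h_{I,J}$ is the alternating sum of the marginals of $h$ on subsets of these coordinates. It has mean zero in each of its arguments. Since $g\le k^q$, orthogonality gives $\|h_{I,J}\|_2\le\|h\|_2\le k^{qn/2}$.

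The constant term is one. Other terms involving only factors or only codes vanish, because both marginals of $G$ are uniform. The terms with one factor and one code are $p_{ij}^{\otimes n}-1$. After applying $U$, their sum depends only on the multiset of pair densities, so it is the same for $G$ and $G'$.

Every remaining term has at least three arguments. Lemma 9 with $p=2$ bounds the total variation of one step by $C_qN^{-3/2}k^{qn/2}$. There are at most $d$ steps. ∎

### B.2 Proof of Theorem 1

**(a)** We first show that $\varphi(t)=o(t)$ as $t\downarrow0$. Take a Gaussian model in which one column of $A$ has $m=\lfloor1/(4\rho^2)\rfloor$ entries equal to $\rho$, and all other entries vanish. As $\rho\to0$, the corresponding column of $M$ tends to zero in $\nabla$. Additivity and continuity give $m\varphi(\mu(\rho))\to0$, while (2) gives $m\mu(\rho)\to\beta/4$. The claim follows because $\mu$ takes all small positive values near zero.

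By (1), the function $p\mapsto\varphi(M(p))/V(p)$ is therefore continuous on the compact set of pair densities, if we give it the value zero at $p=1$. Approximate it within $\varepsilon$ by a polynomial $Q$. Then
$$\Big|S_F-\frac1d\sum_{ij}V_{ij}Q(p_{ij})\Big|\le\frac\varepsilon d\sum_{ij}V_{ij}\le C\varepsilon.$$
Lemma 8 applies to $VQ$.

**(b)** For the upper bound, sort each column of $\hat M$ and replace it by a nearest point of $\nabla$. This at most doubles the error in the supremum norm. By (3) and uniform continuity of $F$, $O_\varepsilon(\log d)$ examples suffice.

For the lower bound, take a law in some $\mathcal P_q$ whose first column $x$ satisfies $\Delta=|F(x)-\sum_i\varphi(x_i)|>0$. Define two blocks.

- In $G$, keep the law of $(z_1,c_1,\dots,c_q)$ and make $z_2,\dots,z_q$ fresh independent variables.
- In $G'$, let the pairs $(z_i,c_i)$ be independent, with densities $p_{i1}$.

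Both blocks have the pair densities $p_{11},\dots,p_{q1}$ and $q^2-q$ further uniform ones. Their planted models have deterministic scores that differ by $\Delta\lfloor d/(2q)\rfloor/d$. For $n\le\log d/(2q\log k)$, Proposition 2 and Lemma 6 give $R_{n,d}(S_F)\ge\Delta/(4q)-o(1)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper Bounds

Part (a) for MIG follows from (3), because the gap is 2-Lipschitz in the supremum norm. For SAP, apply Hoeffding's inequality to the $k^k$ prediction rules of each code. This gives
$$\mathbb E|\hat B_{ij}-B_{ij}|\le Cn^{-1/2},\qquad\mathbb E\max_i|\hat B_{ij}-B_{ij}|\le C\sqrt{\log d/n}.$$

For (b), fix a column. Write $Y_i$ for its entries in $M$ or $B$, and $b$ for $b_M$ or $b_B$. In the stated regimes, $n^{-1/2}=o(b)$. We claim that
$$\mathbb E\Big(\max_i(\hat Y_i-Y_i)-b\Big)_+=o(b).\tag{4}$$

For $M$, this follows from (3). For $B$, fix $\delta>0$. The column sum of $V$ is bounded. So for all but $O(\delta^{-2})$ codes, every rule has accuracy within $\delta$ of $1/k$, and its success indicator has variance at most $v=(k-1)/k^2+\delta$. By Bernstein's inequality and a union bound, the largest deviation among these codes exceeds $\sqrt{2v\log d/n}$ by an amount whose positive part has mean $O(n^{-1/2}+\log d/n)$. The other codes contribute $O(\delta^{-2}n^{-1/2})$. Both terms are $o(b)$, and letting $\delta\downarrow0$ proves (4).

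Set aside $n'=o(n)$ examples, with $(n')^{-1/2}=o(b)$, and compute $\hat Y$ from the rest. Bound (4) still holds. Let $i^*$ maximize $\hat Y_i$, and put
$$\hat Y'=\max_{i\ne i^*}\hat Y_i,\qquad Y'=\max_{i\ne i^*}Y_i,\qquad g=(Y_{i^*}-\hat Y')_+.$$
Using the held-out examples to estimate $Y_{i^*}$, we obtain $\hat g$ with $\mathbb E|\hat g-g|=o(b)$.

Let $\xi$ be the sum of the positive part in (4) and the absolute errors at the two largest true entries, with ties broken in advance. Then $\mathbb E\xi=o(b)$. Since $Y'$ is attained at one of those two entries,
$$\hat Y'-b-\xi\le Y'\le\hat Y'+\xi,\qquad Y_{i^*}\ge\hat Y'-b-\xi.$$
If $Y_{i^*}\ge Y'$, the true gap is $Y_{i^*}-Y'$ and lies in $[g-\xi,\,g+b+\xi]$. Otherwise $g\le\xi$, and the gap lies between $0$ and $Y'-Y_{i^*}\le b+2\xi$. In both cases, $g+b/2$ is within $b/2+2\xi$ of the gap. Averaging $\hat g+b/2$ over columns gives expected error at most $b/2+o(b)$.

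For MCC, the true optimal matching shows that the empirical score falls below the true score by only $O(n^{-1/2})$ in mean. By (4), it exceeds the true score by at most $2b_B$ plus a nonnegative term of mean $o(b_B)$. Subtracting $b_B=\frac12\sqrt{2\log d/n}$ gives the bound.

### C.2 Lower Bounds

Assume $d\to\infty$ and $n/\log d\to\infty$. Fix $\delta\in(0,1/2)$, and set $K=\lceil4/\delta^3\rceil$ and $r=\lceil1/\delta\rceil$. Constants in this construction may depend on $\delta$.

**Degrees.** Apply Lemma 7 with $x_0=r/L$ and $x_1=1/L$ for a large fixed integer $L$, and multiply all atoms by $L$. This gives measures on the positive integers such that $\pi_0$ is supported on $[r,\infty)$ and $\pi_1(1)\ge1-\delta$. Define
$$\nu_s(D)=(1-\delta)\pi_s(D)/D\qquad(D\ge1),$$
and put the remaining mass at zero. The two laws have bounded support, mean $1-\delta$, and equal moments through order $K$. Moreover,
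$$\nu_1(1)\ge(1-\delta)^2,\qquad\nu_0(1)=0,\qquad\nu_0(D\ge1)\le\delta.$$

**Priors.** Define $\theta>0$ by $(k-1)\theta^2/2=(1-\delta)\log d/n$, so that $\theta\to0$. Under prior $s$, draw $D_1,\dots,D_d$ independently from $\nu_s$. Choose uniformly random disjoint sets $I_j$ of codes with $|I_j|=D_j$, and use the density
$$\prod_j\Big(1+\theta\sum_{i\in I_j}e(z_j,c_i)\Big).$$
For large $d$ it is positive, and both of its marginals are uniform. On the exponentially unlikely event $\sum_jD_j>d$, use the density one instead.

The pair density is $1+\theta e$ for $i\in I_j$ and is one otherwise. A column therefore has a nonzero gap exactly when $D_j=1$. That gap is $(1-\delta+o(1))b_M$ in $M$ and $\theta(k-1)/k=\sqrt{1-\delta}\,b_B$ in $B$.

Thus MIG and SAP vanish under prior 0. Under prior 1, with probability tending to one, they are at least $(1-O(\delta))b_M$ and $(1-O(\delta))b_B$. For $k=2$, MCC equals $\theta$ times the fraction of nonzero $D_j$, so its two values are separated by $(1-O(\delta))\sqrt{2\log d/n}$.

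**Indistinguishability.** Change the law of one $D_j$ at a time, conditioning on the other degrees and sets. Except with probability $e^{-\Omega(d)}$, these leave $N\ge\delta d/2$ codes unassigned. Let $X\in[k]^n$ be the values of factor $j$, and let $Y_1,\dots,Y_N$ be those of the unassigned codes. The remaining data are independent of these and are unaffected by the change.

For a set $I$ of unassigned codes, define
$$\Lambda_I=\prod_{t=1}^n\Big(1+\theta\sum_{i\in I}e(X_t,Y_{it})\Big),\qquad h_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Lambda_J.$$
Averaging over $Y_i$ sends $\Lambda_J$ to $\Lambda_{J\setminus\{i\}}$. Hence $h_I$ has mean zero in each $Y_i$ with $i\in I$, and $\|h_I\|_p\le2^{|I|}\|\Lambda_I\|_p$.

Let $U_m$ be the average of $h_I$ over sets of size $m$. Since $\Lambda_I=\sum_{J\subseteq I}h_J$, the density of $(X,Y_1,\dots,Y_N)$ under $\nu_s$ is
$$\sum_m\mathbb E_{\nu_s}\binom Dm\,U_m.$$
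The terms with $m\le K$ agree for $s=0,1$. Only boundedly many terms remain, and their coefficients are bounded.

Take $p=1+\delta$. For $|I|=m$, Taylor expansion gives
$$\|\Lambda_I\|_p^p=\Big(1+\tfrac12p(p-1)m(k-1)\theta^2+O(\theta^3)\Big)^n=d^{\,p(p-1)m(1-\delta)+o(1)}.$$
Apply Lemma 9 conditionally on $X$. Since $1-p(1-\delta)=\delta^2$, for $m>K$ we obtain
$$\|U_m\|_1\le\|U_m\|_p\le d^{-m\delta^3/(1+\delta)+o(1)}\le d^{-2+o(1)}.$$
Summing over the $d$ replacements gives total variation $o(1)$. Lemma 6, followed by $\delta\downarrow0$, proves the lower bounds in (b). The lower bound for MIG did not use $n=o(\log^2d)$.

**Part (a).** It follows that, for some $C_0$, the errors are at least $b_M/4$ and $b_B/4$ whenever $d\ge C_0$ and $n\ge C_0\log d$. For $d\ge C_0$ and smaller $n$, monotonicity in $n$ gives a constant lower bound.

It remains to prove a lower bound of order $n^{-1/2}$ for every $d$, which also covers $d<C_0$. Let $c=z$ with probability $u$, and otherwise draw $c$ independently. The data are a randomization of $n$ Bernoulli$(u)$ variables. Both scores are convex in $u$, vanish at zero, and are positive for $u>0$. They do not depend on $d$, so their slopes are bounded below on $[1/2,1)$. Apply Lemma 6 to $u=1/2$ and $u=1/2+a/\sqrt n$ for a small constant $a$. ∎

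## Appendix D. Proof of Theorem 4

Put
$$\psi(t)=\frac{\log(dt)}{\log d},\qquad D^*=\frac1T\sum_{ij}M_{ij}\psi(M_{ij}).$$
Expanding the entropy gives $\mathrm{DCI}=D^*-\sum_it_i\log t_i/(T\log d)$. On $\mathcal P_d(\eta)$, DCI is therefore within $\log(1/\eta)/\log d$ of $D^*$. By symmetry, so is DCI Completeness. It suffices to study $D^*$ and Modularity.

### D.1 Upper Bounds

With probability $1-o(1)$, every empirical pair probability has error $O(\sqrt{\log d/n})$. Work on this event. Set $\tau=(\log d)^2/n$, and call a pair *large* if $\hat V_{ij}\ge\tau$ and *small* otherwise.

The triangle inequality gives $|\hat V_{ij}^{1/2}-V_{ij}^{1/2}|=o(\sqrt\tau)$. So $\hat V_{ij}/V_{ij}\to1$ uniformly over large pairs. The same holds for $\hat M_{ij}/M_{ij}$, by (1) near the uniform density and by uniform continuity away from it. For small pairs, $M_{ij},\hat M_{ij}\le2\tau$ and $M_{ij}=(1+o(1))V_{ij}$.

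Let $\alpha<1$, and let $T_0$ be the sum of $M_{ij}$ over small pairs. Lemma 8 estimates $\sum_{ij}V_{ij}$ within $o(d)$ with probability $1-o(1)$. Subtracting the large $\hat V_{ij}$ estimates $T_0$ within $o(d)$. The large $\hat M_{ij}$ then give, to the same accuracy, both $T$ and the contribution of large pairs to $TD^*$.

Since $t\log(dt)\ge-1/d$,
$$-\frac d{\log d}\le\sum_{\text{small}}M_{ij}\psi(M_{ij})\le T_0\,\psi(2\tau)=(1-\alpha+o(1))T_0.$$
Estimate this sum by $(1-\alpha)\hat T_0/2$. Since $T_0\le T$ and $T\ge\eta d$, the resulting error in $D^*$ is at most $(1-\alpha)/2+o(1)$. Clipping to $[0,1]$ makes the exceptional events negligible.

For Modularity, the constant guess $1/2$ has error at most $1/2$. If $\alpha>1$, then $\tau=o(1/d)$ while $m_i\ge\eta/d$. So $\max_j|\hat M_{ij}-M_{ij}|=o(m_i)$ uniformly in $i$, and the empirical Modularity is consistent. The DCI limit for $\alpha>1$ follows from monotonicity in $n$.

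An evaluator with interventions can choose $z$ uniformly, so these bounds apply to it as well.

### D.2 Indistinguishable Gaussian Models

Fix $\delta>0$ with $\alpha+\delta<1$. Set $w^2=d^{-\alpha-\delta}$, $K=\lceil3/\delta\rceil$ and $\lambda=10^{-4}$.

**Lemma 10.** *Let $\nu_0,\nu_1$ be laws on $[0,w^2]$ with equal moments through order $K$ and mean $(1+o(1))\lambda/d$. Under prior $s$, let the entries of $A$ be independent and symmetric, with $A_{ij}^2\sim\nu_s$. The two laws of $n=\lceil d^\alpha\rceil$ adaptive queries to $P_A$ and their answers are within total variation $o(1)$, uniformly over strategies. Under either prior, with probability $1-o(1)$, we have $\|A\|\le1/2$ and all row and column sums of $M$ equal $\beta\lambda+o(1)$.*

*Proof.* We use Corollary 3.12 of Bandeira and van Handel (2016), applied to the symmetric dilation. If a $d\times d$ matrix has independent symmetric entries bounded by $w$, and each row and column has total variance at most $\sigma^2$, then
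$$\Pr(\|A\|\ge3\sigma+t)\le2d\exp(-t^2/(Cw^2)).$$
Here we can take $\sigma^2=2\lambda$. So $\|A\|\le1/4$ except with probability $o(d^{-2})$. This also holds if the entries use a mix of the two laws and one entry is set to zero. The claim about row and column sums follows from (2) and Bernstein's inequality for the variables $A_{ij}^2\in[0,w^2]$.

Now change the law of one entry $a=A_{ij}$ at a time. Condition on the matrix $A^\circ$ obtained by setting that entry to zero, and assume $\|A^\circ\|\le1/4$. Let $q_a(c\mid z)$ be the conditional law of the codes. We claim that it extends holomorphically to a complex disc of constant radius, on which
$$\sum_c|q_a(c\mid z)|\le1+C|a|^2\quad\text{for every }z.\tag{5}$$

To prove this, put $\Sigma=I-A^\circ A^{\circ\top}$, $u=\Sigma^{-1/2}\mathbf e_i$ and $v=\Sigma^{-1/2}A^\circ\mathbf e_j$, where $\mathbf e_i$ is a coordinate vector. Both $u$ and $v$ have norm at most two. Given $x$,
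$$\Sigma^{-1/2}(y-A^\circ x)\sim N\big(ax_ju,\ I-a(uv^\top+vu^\top)-a^2uu^\top\big).$$
Let $\zeta$ be the projection of this vector onto $\operatorname{span}(u,v)$. The likelihood ratio $\ell_a$ relative to $a=0$ depends only on $x_j$ and $\zeta$. By the Gaussian density formula, it is holomorphic for small $|a|$ and satisfies
$$|\ell_a|\le2\exp\big(C|a|(x_j^2+\|\zeta\|^2)\big).$$

At $a=0$, the vector $\zeta$ is standard normal in at most two dimensions and is independent of $x$. Given $z$, the density of $x_j$ is at most $k$ times the normal density. So on a small disc, $a\mapsto\ell_a$ is a holomorphic $L^2$-valued map, bounded uniformly in $z$ and $d$. The Schwarz lemma gives $\mathbb E_0[|\ell_a-1|^2\mid z]\le C|a|^2$. The identity theorem gives $\mathbb E_0[\ell_a\mid z]=1$. Hence $\mathbb E_0[|\ell_a|^2\mid z]\le1+C|a|^2$. Since $q_a(c\mid z)=q_0(c\mid z)\,\mathbb E_0[\ell_a\mid z,c]$, claim (5) follows.

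The probability of a transcript is a product of $n$ terms $q_a(c\mid z)$ and of query probabilities that do not depend on $a$. Sum absolute values from the last round to the first. By (5), the vector of transcript probabilities has $\ell^1$ norm at most $(1+C/n)^n=O(1)$ on $|a|=n^{-1/2}$. By Cauchy's estimate, its $m$-th Taylor coefficient has $\ell^1$ norm $O(n^{m/2})$.

The two laws of $a$ have equal moments through order $2K$. One replacement therefore changes the transcript law by at most
$$C\sum_{m>2K}(\sqrt n\,w)^m=O(d^{-\delta K})=O(d^{-3}).$$
Sum over the $d^2$ entries, including the exceptional events. ∎

Set $\eta_0=\beta\lambda/2$. Both priors in Lemma 10 then lie in $\mathcal P_d(\eta)$ with probability $1-o(1)$.

### D.3 Lower Bound for DCI

Put $\kappa=w^2/(K+1)$. Apply Lemma 7 with $x_0=1/(d\kappa)$ and $x_1=1/\log d$, and multiply all atoms by $\kappa$. For large $d$, the resulting measures are supported on $[1/d,w^2]$. The measure $\pi_0$ has mass $1-o(1)$ at $1/d$, and $\pi_1$ has mass $1-o(1)$ at $\kappa/\log d$.

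Define $\nu_s(t)=\lambda\pi_s(t)/(dt)$ on these atoms, with the remaining mass at zero. These laws have mean $\lambda/d$ and satisfy the assumptions of Lemma 10.

Under either prior, the atoms other than the main one contribute $o(d)$ to $\sum_{ij}A_{ij}^2$ in expectation. Also, $\psi$ is bounded on the nonzero entries of $M$. By (2) and Markov's inequality, $D^*$ converges in probability to $0$ under prior 0 and to $1-\alpha-\delta$ under prior 1. Apply Lemma 6 and let $\delta\downarrow0$.

### D.4 Lower Bound for Modularity

Let $\nu_0$ be uniform on the nodes $y_l=(\lambda/d)(1+l/\log d)$ for $1\le l\le K+1$. Let $L_l$ be their Lagrange basis, and put $y_*=\lambda\log d/d$. Define
$$\nu_1=\nu_0+d^{-1/2}\Big(\delta_{y_*}-\sum_lL_l(y_*)\delta_{y_l}\Big).$$
The added measure annihilates polynomials of degree at most $K$. Since $|L_l(y_*)|=O((\log d)^{2K})$, the measure $\nu_1$ is nonnegative for large $d$. Lemma 10 therefore applies.

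The following statements hold with probability $1-o(1)$. Under prior 0, all entries of $M$ equal $(1+o(1))\beta\lambda/d$, so $\mathrm{Mod}=o(1)$. Under prior 1, every row has between $1$ and $2\sqrt d$ entries with $A_{ij}^2=y_*$. Every row then satisfies
$$\frac{\sum_jM_{ij}^2}{(d-1)m_i^2}=O\big(d^{-1/2}+(\log d)^{-2}\big),$$
so $\mathrm{Mod}=1-o(1)$. Lemma 6 completes the proof. ∎

## Appendix E. Proof of Proposition 5

Put $h=\lceil\log^2d\rceil$, and draw $P\in\mathcal P_{d-h}$ from one of the priors above. By Birkhoff's theorem on doubly stochastic matrices, $P$ is a mixture of laws of the form $(z,g(z))$, with $z$ uniform and $g$ a bijection. For each key $y\in[k]^h$, draw $g_y$ independently from this mixture. Define the bijection
$$f(z,y)=(g_y(z),y).$$

The keys of $n\le d$ examples are distinct with probability at least $1-d^2k^{-h}$. Given distinct keys, and averaging over $f$, the non-key parts of the examples are independent draws from $P$. The two priors thus remain indistinguishable.

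For fixed $f$, each pair law on non-key coordinates is an average over the $k^h$ keys. Its terms are independent given $P$, and their mean is the corresponding pair law of $P$. By Hoeffding's inequality, with probability $1-o(1)$ all these pair probabilities are within $k^{-h/4}$ of their means. The resulting changes in $M$ and $B$ are smaller than every inverse power of $d$.

Each key code copies one key factor, and every other pair involving a key is independent. Consequently MIG, SAP and MCC change by $O(h/d)$, which is negligible in Theorem 3(b) when $n\le d$. The scores $S_F$ change by $o(1)$. For the priors of Theorem 4, the row and column sums remain at least $\eta_0$, and $D^*$ and Modularity change by $o(1)$.

Replacing $d$ by $d-h$ changes none of the limiting bounds. In Theorem 4, use any exponent $\alpha'\in(\alpha,1)$ and let $\alpha'\downarrow\alpha$. Lemma 6 now applies as before. ∎

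## Appendix F. Limitations

The bounds are worst-case statements with $k$ fixed, and the exact constants require $d\to\infty$. They are not numerical predictions for benchmarks with a handful of factors. The hard instances for DCI are diffuse under both priors, and differ in how diffuse they are.

The upper bounds assume exactly factorized codes, which trained encoders need not have. The evaluator uses only factors and codes, and does not inspect images or network weights. We use Bayes accuracy in SAP rather than a fitted support vector machine, and Theorem 4 does not cover tree-based importances. The limit for Modularity at $\alpha=1$ is not determined.

## References

- Z. Bai and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields*.
- A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*.
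- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- M.-A. Carbonneau, J. Zaidi, J. Boilard and G. Gagnon (2022). Measuring disentanglement: a review of metrics. arXiv:2012.09276.
- R. Chen, X. Li, R. Grosse and D. Duvenaud (2018). Isolating sources of disentanglement in variational autoencoders. *NeurIPS*.
- C. Eastwood and C. Williams (2018). A framework for the quantitative evaluation of disentangled representations. *ICLR*.
- J. Fan, P. Rigollet and W. Wang (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics*.
- Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. Preprint.
- S. Jiao, Y. Wu and J. Xu (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
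- S. Joshi, T. Saulus, W. Brendel, P. Brouillard, D. Sridhar and P. Reizinger (2026). Who guards the guardians? The challenges of evaluating identifiability of learned representations. arXiv:2602.24278.
- A. Kumar, P. Sattigeri and A. Balakrishnan (2018). Variational inference of disentangled latent concepts from unlabeled observations. *ICLR*.
- O. Lepski (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory of Probability and Its Applications*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- F. Locatello, S. Bauer, M. Lucic, G. Rätsch, S. Gelly, B. Schölkopf and O. Bachem (2020). A sober look at the unsupervised learning of disentangled representations and their evaluation. *JMLR* 21. arXiv:2010.14766.
- K. Ridgeway and M. Mozer (2018). Learning deep disentangled embeddings with the F-statistic loss. *NeurIPS*.
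- A. Sepliarskaia, J. Kiseleva and M. de Rijke (2019). How to not measure disentanglement. arXiv:1910.05587.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*.
- Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
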